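# Detecting Line Segments With Limited Memory: An Eighth-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A line segment of amplitude $A$ is hidden in an $n\times n$ image of Gaussian noise. Arias-Castro, Donoho, and Huo showed that it can be detected once $A$ exceeds about $2\sqrt{\log n}$, in nearly linear time, and that the same is true of a disk. We ask two questions about detectors that read each pixel at most once.

i) How many bits must such a detector remember?

ii) How much does it gain by choosing where to look next?

For line segments, $n^2/A^8$ bits are necessary and sufficient, up to logarithmic factors. The lower bound is unconditional and allows the scan order to depend on the data. The exponent of $A$ drops to 6 in quadtree order and to 4 in raster order. In particular, near-optimal detection of segments takes almost as much memory as storing the image, whereas near-optimal detection of disks takes $O(\log^4 n)$ bits. The lower bounds come from an induction over scales, and the exponent 8 comes from Crofton's formula for the cubes of chords.

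**Index Terms**—Beamlets, Hellinger distance, integral geometry, line detection, memory lower bounds, Radon transform, streaming algorithms.

## I. INTRODUCTION

Imagine a sensor whose pixels are handed one at a time to a processor too small to hold the picture. The processor must decide whether the picture contains a faint streak. Two settings come to mind.

- *Fixed readout.* The hardware delivers rows or tiles in a prescribed order.
- *Addressable readout.* The processor picks each pixel in the light of what it has seen, but cannot return to it.

Arias-Castro, Donoho, and Huo [1] determined how strong a geometric object must be for detection, and how much arithmetic detection takes. One of their conclusions is that, to first order, the answers are the same for all the planar classes they consider. This paper studies a third resource, memory, for which the answers differ about as much as they can.

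### A. Line Segments on a Memory Budget

Let $n$ be a power of two, and divide $[0,n)^2$ into $N=n^2$ half-open unit pixels. Let $\mathbb S_n$ be the set of segments in the image that join two pixel corners. For $S\in\mathbb S_n$, let $\xi_S(p)$ be proportional to the length of $S\cap p$, with $\|\xi_S\|=1$. As in [1], the data are
$$x=z\quad\text{under }H_0,\qquad x=A\xi_S+z\quad\text{under }H_1,$$
where $z$ is standard Gaussian white noise and $S$ is unknown.

The *risk* of a test is its false alarm probability plus its largest miss probability over $S$. A sequence of tests is *asymptotically powerful* if its risk tends to 0, and *asymptotically powerless* if its risk is at least $1-o(1)$. By [1, Theorem 1.2], for fixed $\eta>0$, thresholding $\max_S\langle\xi_S,x\rangle$ is asymptotically powerful at $A=2(1+\eta)\sqrt{\log n}$, and every test is asymptotically powerless at $A=2(1-\eta)\sqrt{\log n}$.

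**Definition 1.1:** An **$M$-bit scanner**, $M\ge1$, has a state in $\{0,1\}^M$. At each step, unless it is in a halting state, it names a pixel as a function of the step number and the state. Its next state is an arbitrary measurable function of the step number, the state, and the exact value of that pixel. No pixel is ever named twice. The decision is a function of the final state. All these functions may depend on a random seed independent of the data.

Running time is unrestricted. Some limit on rereading is essential, since otherwise the segments could be examined one by one with $O(\log n)$ bits. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Theorem 1.2:**

(a) Let $A=A_n\to\infty$. Every sequence of $M$-bit scanners with
$$M\le \frac{n^2}{A^8(\log A)^{24}\log n}$$
is asymptotically powerless for $\mathbb S_n$.

(b) Let $\eta>0$ and $A\ge 2(1+\eta)\sqrt{\log n}$. There is an asymptotically powerful sequence of scanners for $\mathbb S_n$ with
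$$M\le (1+n^2/A^8)\log^C n,$$
whose scan order does not depend on the data.

So, up to logarithms, the weakest segment detectable with $M\le n^2$ bits has amplitude $(n^2/M)^{1/8}$. Steering the scan by the data gains at most logarithmic factors. Part (a) also has the following consequence at the detection threshold.

**Corollary 1.3:** For every constant $\tau>0$, scanners with $n^2/\log^6 n$ bits are asymptotically powerless at $A=\tau\sqrt{\log n}$.

### B. Other Orders and Other Objects

*Raster order* reads the image row by row. A *quadtree order* reads each dyadic square in consecutive steps. The Hilbert and Z orders are examples.

**Theorem 1.4:** Fix raster order and put $\gamma=4$, or fix a quadtree order and put $\gamma=6$. Let $\eta>0$. For scanners using that order to detect $\mathbb S_n$:

(a) If $A\ge1$ and $M\le n^{2-\eta}/A^\gamma$, every sequence is asymptotically powerless.

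(b) If $A\ge2(1+\eta)\sqrt{\log n}$, some sequence with $M\le(1+n^2/A^\gamma)\log^C n$ is asymptotically powerful.

For instance, a raster detector that buffers a few rows needs amplitude $n^{1/4-o(1)}$.

Now consider disks $F\subset[0,n]^2$ of radius at least $1/2$, with $\xi_F(p)$ proportional to the area of $F\cap p$ and $\|\xi_F\|=1$. By [1, Theorem 5.1], no test detects these at amplitude $2(1-\eta)\sqrt{\log n}$.

**Theorem 1.5:** For each $\eta>0$, there are scanners with $O_\eta(\log^4 n)$ bits that are asymptotically powerful for disks at $A=2(1+\eta)\sqrt{\log n}$.

**TABLE I.** Entries for segments are up to factors $n^{o(1)}$.

| Objects | Scan order | Bits at amplitude $A$ | Threshold with polylogarithmic memory |
|---|---|---|---|
| Segments | Raster | $1+n^2/A^4$ | $n^{1/2}$ |
| Segments | Quadtree | $1+n^2/A^6$ | $n^{1/3}$ |
| Segments | Best possible | $1+n^2/A^8$ | $n^{1/4}$ |
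| Disks | Shifted quadtree | $O(\log^4 n)$ | $\sim2\sqrt{\log n}$ |

### C. Why Several Scales Are Needed

A piece of a long segment becomes visible on its own at length about $n/A^2$. The segment has about $A^2$ such pieces, and catching one is enough. So each region of the image need only watch a fraction $A^{-2}$ of the directions. If those directions are adjacent and the region is swept along them, only about $(n/A^4)^2$ sums are unfinished at any time. This is the upper bound.

For the lower bound, we cut the scan into blocks so short that each typically sees little signal energy. Crofton's formula shows that about $A^6$ blocks suffice, whatever pixels are chosen. Adding up the information that leaves these blocks yields only $n^2/A^{10}$. The loss comes from the coarse features of the segment, which are cheap to record within one block but must be held across many blocks to be of use.

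We therefore blur the segment in stages. Its version of width $w$ has energy about $A^2/w$ and needs only about $(A^2/w)^3$ blocks. Each band of detail is then charged to the memory on its own time scale.

### D. Related Work

*1) Line detection:* Fast multiscale line sums are developed in [2], [3], and are applied to faint edges and streaks in [4], [5]. Horev *et al.* [6] trade sensitivity against the number of pixels read. Shimizu [7] gives a practical one-pass segment detector with memory proportional to the image width. We know of no earlier memory lower bound for the detection problem of [1].

*2) Memory-limited testing:* Shamir [8] and Braverman *et al.* [9] treat sparse mean shifts using independence across coordinates. Dagan and Shamir [10] replace independence by a condition that the alternatives be nearly uncorrelated. Recent frameworks for planted structures and high-dimensional testing include [11], [12]. In these works the data arrive in an order that the algorithm does not control. Here the scanner chooses the order, and every pixel lies on many of the competing segments. Theorems 1.2 and 1.4 show that control of the order changes the answer polynomially.

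*3) Borrowed tools:* Summing squared Hellinger distances over blocks goes back to Jayram [13] and is central to [9], [10]. Lemma 3.2 is a truncated form of the sequential version in [14]. The trace bound on Fisher information in Appendix III is of the kind proved by Barnes, Han, and Özgür [15]. Lemmas 4.1 and 4.2 are pixel versions of classical facts about the Radon transform: its gain of half a derivative, and its $L^{3/2}\to L^3$ bound [16], [17].

### E. Contributions

Besides the tradeoffs in Table I, the paper offers two tools that do not refer to lines.

- *A multiscale composition theorem* (Theorem 3.1). It compares the signal with successively blurred versions of itself, rather than directly with noise.
- *A block inequality for adaptive scanning* (Lemma 3.3). It bounds how well $M$ bits separate two unknown signals, with a main term that involves only their difference.

## II. BUILDING SMALL-MEMORY DETECTORS

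This section proves part (b) of Theorems 1.2 and 1.4. Let $\Lambda$ be the power of two in $(\log_2 n,\,2\log_2 n]$.

Our scanners reject at once if a pixel exceeds $3\sqrt{\log n}$, which under $H_0$ has probability $o(1)$. Values below $-n$ have probability $o(1)$ under either hypothesis. Rounding to multiples of $n^{-3}$ changes every normalized sum by at most $n^{-2}$. So each stored number costs $O(\log n)$ bits, and we ignore rounding from now on.

If $A^2\le2\Lambda^5$, store the image and apply the test of [1]. This fits the stated budgets. Otherwise let $q$ be the largest power of two with $q\le A^2/\Lambda^4$, and put $D=q/\Lambda\ge1$.

### A. Templates

We use thickened beamlets [3]. Take a dyadic square of side $\ell\le n/q$, with local pixel coordinates $(i,t)$. Its *steep templates* are the subsets
$$T=\{(i,t):|i-s-kt/\ell|\le4\},\qquad s,k\in\mathbb Z,\quad |s|\le2\ell,\quad |k|\le\ell .$$
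*Flat templates* are defined by exchanging the axes. Each template has at most $9\ell$ pixels. If a line $\{(\sigma+by,y)\}$ with $|b|\le1$ meets the square, then the template with $s=\lfloor\sigma\rfloor$ and $k=\lfloor b\ell\rfloor$ contains every pixel of the square that the line meets.

Give each pixel a uniform random color in $\{0,\dots,\Lambda-1\}$. Let $X[T]$ be the sum of $x$ over the pixels of $T$ with color $\log_2\ell$, divided by $3\sqrt\ell$. The scanner computes $X[T]$ for certain *watched* templates and rejects if one exceeds $3\sqrt{\log n}$. There are $O(N\Lambda)$ templates, each of variance at most 1, so the false alarm probability is $o(1)$.

The watched templates are chosen as follows.

1) *Raster or quadtree order.* Watch each template with probability $1/D$.

2) *Free order.* Divide $[-1,1]$ into $D$ equal intervals. Give each dyadic square a uniformly random type, steep or flat, and a uniformly random interval. Watch the templates of that type whose slope $k/\ell$ lies within $1/\ell$ of that interval.

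The watch choices are independent of the colors. Within each of these two families, $4\Lambda$-wise independence is enough, so the seed needs only $O(\log^2 n)$ bits.

### B. Power

Let $L$ be the larger of the horizontal and vertical extents of $S$. Then $\xi_S$ has at most $2L$ nonzero entries, and
$$\xi_S(p)\ge \operatorname{length}(S\cap p)/\sqrt{2L}.$$
If $L\le8q\Lambda^2$, some pixel has mean at least $A/\sqrt{2L}\ge\Lambda/4$, and the single-pixel test rejects with probability tending to 1.

Otherwise choose a power of two $\ell$ with $L/(2q)<\ell\le L/q$, so that $\ell\ge4\Lambda^2$. The segment fully crosses at least $q-1$ dyadic strips of width $\ell$. In each strip, some dyadic square of side $\ell$ contains length at least $\ell/2$ of it. The corresponding templates are watched pairwise independently, each with probability at least $1/(2D)$. By Chebyshev's inequality, one of them is watched except with probability $O(1/\Lambda)$.

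Take the first watched one, $T$. By Chebyshev's inequality again, its pixels of color $\log_2\ell$ contain length at least $\ell/(4\Lambda)$ of $S$, except with probability $O(\Lambda/\ell)$. In that case $X[T]$ has mean at least
$$\frac{A}{\sqrt{2L}}\cdot\frac{\ell}{4\Lambda}\cdot\frac1{3\sqrt\ell}\ \ge\ \frac{A}{24\Lambda\sqrt q}\ \ge\ \frac{\Lambda}{24}.$$
So the scanner rejects with probability tending to 1, uniformly in $S$.

### C. Memory

A watched template is *open* between the readings of the first and last terms of its sum. Only open templates need storage. Which ones are open is determined by the seed and the step number.

In raster order, the open templates of scale $\ell$ belong to one row of squares, which has $O(n\ell)$ templates. In quadtree order they belong to one square, which has $O(\ell^2)$. A sum of $k$-wise independent indicators with mean $\mu$ exceeds $2\mu+k$ with probability at most $2^{-k}$, by Markov's inequality for its $k$th factorial moment. Take $k=4\Lambda$ and a union bound over all rows of squares, or all squares. With probability $1-o(1)$, the number of open templates per scale is always
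$$O\!\left(\Lambda+\frac{n^2}{qD}\right)\ \text{ in raster order},\qquad O\!\left(\Lambda+\frac{n^2}{q^2D}\right)\ \text{ in quadtree order}.$$
On the exceptional seeds the scanner simply accepts.

In free order, read one color at a time. Read color $\log_2\ell$ one square of side $\ell$ at a time; colors without templates can be read in any order. In a steep square whose interval starts at $b_0$, read the pixels in increasing order of $i-b_0t$. Treat flat squares symmetrically.

On a watched template, $i-b_0t$ stays within $5+2\ell/D$ of $s$. Also, only $O(1+\ell/D)$ slopes are watched. So the number of open templates is
$$O\big((1+\ell/D)^2\big)=O\!\left(1+\frac{n^2}{q^2D^2}\right).$$
Both $q$ and $D$ equal $A^2$ up to powers of $\log n$, which gives the three upper bounds. ∎

## III. AN ABSTRACT LOWER BOUND

Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for squared Hellinger distance. Fix a deterministic scanner, and let $Q^u$ be the law of its final state when $x=u+z$. Total variation distance is at most $\sqrt2\,h$. Hence, for any prior on $S$,
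$$\text{risk}\ \ge\ 1-\big(2\,\mathbb E_S\,h^2(Q^{A\xi_S},Q^0)\big)^{1/2}.\tag{3.1}$$
The same inequality holds with the miss probability averaged over the prior. Our estimates are uniform over deterministic scanners, so averaging over the seed covers randomized ones.

Let $p_r$ be the pixel read at step $r$, and $y_r$ its value. After halting, pad the scan to $N$ steps with dummy readings of pure noise, at which all signals are taken to vanish. Since $p_r$ has not been read before, $y_r$ is $\mathcal N(u(p_r),1)$ given the past. The states therefore form a Markov chain.

A *block* is an interval $I$ of steps together with a state $m$ reachable at its start. Let $P^u_{I,m}$ be the law of $y=(y_r)_{r\in I}$, and let $Q^u_{I,m}$ be the law of the exit state. Let $R$ be the set of pixels read in the block, and put $\|u\|_R^2=\sum_{p\in R}u(p)^2$.

### A. Composing Scales

Let $\mathcal I_0,\dots,\mathcal I_K$ be successively coarser partitions of $\{1,\dots,N\}$ into $B_0\ge\dots\ge B_K=1$ equal intervals. Let $u^0,\dots,u^K$ be signals depending on the random $S$, and put $u^{K+1}=0$. We impose two conditions on every $j$ and every block $(I,m)$ with $I\in\mathcal I_j$.

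**[MB-1]** *One band leaves little trace.*
$$\mathbb E_S\,h^2\big(Q^{u^j}_{I,m},Q^{u^{j+1}}_{I,m}\big)\le\epsilon/B_j .$$

**[MB-2]** *Events rare under noise stay rare.* For every function $G(S,y)$ with values in $[0,1]$,
$$\mathbb E_S\!\int G\,dP^{u^j}_{I,m}\le 3\,\mathbb E_S\!\int G\,dP^0_{I,m}+\epsilon/B_j .$$

**Theorem 3.1:** Under [MB-1] and [MB-2], $\ \mathbb E_S\,h^2(Q^{u^0},Q^0)\le178^K\epsilon$.

The proof uses the following lemma, proved in Appendix I.

**Lemma 3.2:** Let $P,Q$ be mutually absolutely continuous laws of a finite-valued sequence $(m_1,\dots,m_B)$. Let $h_b^2$ be the squared Hellinger distance between their conditional laws of $m_b$ given the past. Then
$$h^2(P,Q)\le22\,\mathbb E_P\min\Big(1,\sum_b h_b^2\Big).$$

*Proof of Theorem 3.1:* Put
$$d_j=B_j\max_{I\in\mathcal I_j,\,m}\ \mathbb E_S\,h^2\big(Q^{u^0}_{I,m},Q^{u^{j+1}}_{I,m}\big).$$
By [MB-1], $d_0\le\epsilon$. Let $j\ge1$ and fix a block $(I,m)$ at level $j$. For each $I'\in\mathcal I_{j-1}$ inside $I$, let $m(I')$ be the state on entering $I'$. Define
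$$G(S,y)=\min\Big(1,\ \sum_{I'\subset I}h^2\big(Q^{u^0}_{I',m(I')},\,Q^{u^j}_{I',m(I')}\big)\Big).$$
Lemma 3.2 and data processing give
$$h^2\big(Q^{u^0}_{I,m},Q^{u^j}_{I,m}\big)\le22\int G\,dP^{u^j}_{I,m}.$$

Under $P^0_{I,m}$, the states $m(I')$ are independent of $S$. Each of the $B_{j-1}/B_j$ terms in $G$ then has mean at most $d_{j-1}/B_{j-1}$. So [MB-2] yields
$$\mathbb E_S\,h^2\big(Q^{u^0}_{I,m},Q^{u^j}_{I,m}\big)\le22(3d_{j-1}+\epsilon)/B_j .$$
Combining this with [MB-1] by the triangle inequality gives $d_j\le132\,d_{j-1}+46\,\epsilon$. Hence $d_K\le178^K\epsilon$. ∎

### B. Estimates for One Block

Fix a block of an $M$-bit scanner, and drop the subscripts $I,m$. Let $u,u'$ be signals depending on $S$ such that
$$\mathbb E_S\langle u-u',f\rangle^2\le\lambda\|f\|^2\quad\text{for every array }f.\tag{3.2}$$
No such bound is assumed for $u$ or $u'$ separately. The next two lemmas are proved in Appendices II and III.

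**Lemma 3.3 (adaptive order):** Suppose $\|u\|,\|u'\|\le n$, and put
$$\beta=\mathbb E_S\int\big(\|u\|_R^2+\|u'\|_R^2\big)^3\,dP^0 .$$
Then, for every $G(S,y)\in[0,1]$,
$$\mathbb E_S\!\int G\,dP^u\le3\,\mathbb E_S\!\int G\,dP^0+C\beta,\qquad \mathbb E_S\,h^2(Q^u,Q^{u'})\le C(\lambda M\log n+\beta).$$

**Lemma 3.4 (fixed order):** Suppose $R$ is deterministic, and $\|u\|_R^2,\|u'\|_R^2\le1/(64\log n)$ for all $S$. Then, for every $G\in[0,1]$,
$$\int G\,dP^u\le2\int G\,dP^0+n^{-4},\qquad \mathbb E_S\,h^2(Q^u,Q^{u'})\le\lambda M+n^{-4}.$$

## IV. LOWER BOUNDS FOR LINE SEGMENTS

### A. Blurred Segments

Let $S$ join $(s,0)$ to $(s+k,n)$, where the integers $s\in[0,n/2)$ and $k\in[n/4,n/2)$ are independent and uniform. There are $n^2/8$ such segments.

Let $\omega_S(p)$ be the vertical extent of $S\cap p$, so that $\xi_S=\omega_S/\|\omega_S\|$. Each row of $\omega_S$ is a probability vector with at most two nonzero entries. Hence $\|\omega_S\|^2\ge n/2$.

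For a power of two $w\le n$, let $\Pi_w$ be the orthogonal projection that averages each row over dyadic intervals of length $w$. Put $\theta_w=A\,\Pi_w\xi_S$, so that $\theta_1$ is the true signal. The rows of $\Pi_w\omega_S$ are probability vectors with entries at most $1/w$. Therefore
$$\theta_w(p)^2\le\frac{2A^2}{nw^2},\qquad \sum_{p\text{ in one row}}\theta_w(p)^2\le\frac{2A^2}{nw}.\tag{4.1}$$
In particular, comparing the two Gaussian laws of the whole image gives
$$h^2(Q^{\theta_w},Q^0)\le\|\theta_w\|^2/8\le A^2/(4w).\tag{4.2}$$

We need two more geometric facts, proved in Appendices IV and V.

**Lemma 4.1:** For $w\le w'$ and every array $f$,
$$\mathbb E_S\langle\theta_w-\theta_{w'},f\rangle^2\le CA^2w'n^{-2}\|f\|^2 .$$

**Lemma 4.2:** For every set $R$ of pixels,
$$\mathbb E_S\|\theta_w\|_R^6\le C\,(A^2/w)^3\,(|R|/N)^2 .$$

### B. Proof of Theorem 1.2(a)

Let $W$ be the power of two in $[A^2\log^6A,\ 2A^2\log^6A)$. Since $M\ge1$, the hypothesis gives $W\le2\sqrt n$, so $W^3\le N$ for large $n$. Define
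$$w_0=1,\qquad w_{j+1}=\min(2w_j^3,W),\qquad u^j=\theta_{w_j},\qquad B_j=(W/w_j)^3,$$
stopping at the first $K$ with $w_K=W$. For $j<K$ we have $\log_2w_j=(3^j-1)/2$. Thus
$$178^K\le3^{5K}\le C\log^5A .$$

Consider a block at level $j$. Under $P^0$ its read set $R$ is independent of $S$, and $|R|\le N/B_j$. For the pair $u^j,u^{j+1}$, Lemma 4.2 therefore gives
$$\beta\le C(A^2/w_j)^3B_j^{-2}=C(A^2/W)^3/B_j .$$
For $j<K$, Lemma 4.1 gives (3.2) with
$$\lambda\le CA^2w_j^3/n^2=CA^2W^3/(n^2B_j).$$
Lemma 3.3 now supplies [MB-2] for all $j$ and [MB-1] for $j<K$. Inequality (4.2) supplies [MB-1] for $j=K$. All of these hold with
$$\epsilon=C\left(\frac{A^2}{W}+\frac{A^2W^3M\log n}{n^2}\right)\le\frac{C}{\log^6A}.$$
By Theorem 3.1, $\mathbb E_S\,h^2(Q^{A\xi_S},Q^0)\le C/\log A\to0$. Now apply (3.1). ∎

### C. Proof of Theorem 1.4(a)

Write $\gamma=2\nu+2$, so that $\nu=1$ for raster order and $\nu=2$ for quadtree order. Choose powers of two
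$$W\in[128A^2\log n,\ 256A^2\log n),\qquad \rho\in[n^{\eta/2},\ 2n^{\eta/2}).$$
The hypothesis gives $A^2\le n^{1-\eta/2}$, so $W\le n$ for large $n$. Put $w_j=\min(\rho^j,W)$, $u^j=\theta_{w_j}$, and $B_j=(W/w_j)^\nu$. The first $K$ with $w_K=W$ is at most $1+2/\eta$.

In either order, a block at level $j$ lies within $nw_j/W$ rows. By (4.1), both $\|u^j\|_R^2$ and $\|u^{j+1}\|_R^2$ are at most $2A^2/W\le1/(64\log n)$. Lemmas 3.4 and 4.1, together with (4.2), give [MB-1] and [MB-2] with
$$\epsilon=\frac{CA^2W^\nu\rho M}{n^2}+\frac1{n^2}+\frac{A^2}{W}\ \le\ Cn^{-\eta/2}\log^2n+\frac{C}{\log n}.$$
Since $K$ is bounded, Theorem 3.1 and (3.1) finish the proof. ∎

## V. DETECTING DISKS

To prove Theorem 1.5, we combine a net of the kind used in [1] with the familiar device of a randomly shifted quadtree.

Fix a small dyadic fraction $\varepsilon$. For $-1\le j<\log_2 n$, take the disks with centers in $\varepsilon2^j\mathbb Z^2\cap[0,n]^2$ and radii in $\varepsilon2^j\mathbb Z\cap[2^j,2^{j+1}]$. This net has $O_\varepsilon(n^2)$ members.

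A disk $F$ of radius $r$ has a net neighbor $F'$ with $|F\triangle F'|\le C\varepsilon r^2$. Put $f_F(p)=|F\cap p|$. Then $\|f_F-f_{F'}\|^2\le C\varepsilon r^2$. Also $\|f_F\|^2\ge cr^2$ by Cauchy–Schwarz, since $F$ meets $O(r^2)$ pixels. Hence $\langle\xi_F,\xi_{F'}\rangle\ge1-C\varepsilon$. Choose $\varepsilon$ so that $(1-C\varepsilon)(1+\eta)>1+\eta/2$.

Draw $V$ uniformly from $\{0,\dots,n-1\}^2$. Read the image in a quadtree order of $[0,2n)^2-V$, skipping positions outside the image. Watch a net disk $F'$ of scale $j$ if its pixels lie in a single quadtree cell of side $\min(2^j\Lambda,2n)$. Reject if some watched disk has
$$\langle\xi_{F'},x\rangle>2(1+\eta/2)\sqrt{\log n}.$$

A union bound shows that the false alarm probability tends to 0. The net neighbor of the true disk is watched with probability $1-O(1/\Lambda)$, and its mean exceeds the threshold by a fixed multiple of $\sqrt{\log n}$. At any time, $O_\varepsilon(\Lambda^2)$ sums are open at each of $O(\Lambda)$ scales, and each takes $O(\Lambda)$ bits. ∎

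## VI. OTHER SETTINGS

Several questions remain open.

*Logarithms:* Near-optimal detection of segments takes between $n^2/\log^6n$ and $O(n^2\log n)$ bits. We do not know the exact order.

*Rectangles:* Axis-aligned rectangles have only two directions, but these compete for the scan order. We do not know how much memory their near-optimal detection requires.

*Higher dimensions:* Section III does not use planar geometry, so it is available for tracks in video. Finding the sharp exponents there needs further work.

## APPENDIX I
## PROOF OF LEMMA 3.2

All expectations are under $P$. Put $s=\mathbb E\min(1,\sum_bh_b^2)$. Let $Z_b$ be the square root of $dQ/dP$ on the first $b$ coordinates. Then $Z_b^2$ is a martingale of mean 1, and
$$\mathbb E[Z_b\mid\text{past}]=Z_{b-1}(1-h_b^2).$$

Let $\Omega$ be the event that some $b$ has $Z_b>2$ or $\sum_{i\le b}h_i^2>1$. Let $\tau$ be the first such $b$, with $\tau=B$ off $\Omega$. Since $\sum_{b\le\tau}h_b^2\le\min(2,\sum_bh_b^2)$,
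$$1-\mathbb EZ_\tau=\mathbb E\sum_{b\le\tau}Z_{b-1}h_b^2\le4s,\qquad \mathbb E(Z_\tau-1)^2=2-2\,\mathbb EZ_\tau\le8s .$$
If $Z_\tau>2$, then $Z_\tau\le2(Z_\tau-1)^2$. The rest of $\Omega$ has probability at most $s$. So $\mathbb E[Z_\tau;\Omega]\le18s$, and
$$h^2(P,Q)=1-\mathbb EZ_B\le1-\mathbb EZ_\tau+\mathbb E[Z_\tau;\Omega]\le22s.\qquad∎$$

## APPENDIX II
## PROOF OF LEMMA 3.3

Here $\mathbb E$ denotes expectation under $P^0$ with $S$ fixed. Put $a^2=\|u\|_R^2+\|u'\|_R^2$.

### A. Truncation

Realize the $y_r$ as unit-time increments of a Brownian motion. For an array $f$, the sum $X_f=\sum_rf(p_r)y_r$ is then the final value of a continuous martingale with quadratic variation $\|f\|_R^2$. The likelihood ratio
$$L_f=dP^f/dP^0=\exp\big(X_f-\|f\|_R^2/2\big)$$
is the final value of its exponential martingale.

Let $Y=a+\sup|X_u|+\sup|X_{u'}|$, with suprema over time. The Burkholder–Davis–Gundy inequality gives $\mathbb EY^6\le C\,\mathbb Ea^6$. The running value of $Y$ is continuous and nondecreasing. When it first reaches 1, the running likelihood ratio is at most $e$. By optional stopping,
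$$\mathbb E[L_u;\,Y\ge1]\le e\,P^0(Y\ge1)\le C\,\mathbb Ea^6,\tag{II.1}$$
and likewise for $u'$. Since $L_u\le e<3$ on $\{Y<1\}$, the first assertion follows.

### B. Expansion

Put $\bar L_u=L_u1_{\{Y<1\}}$, $v=u-u'$, and $g=(u+u')/2$. We have
$$\bar L_u=1+X_u+\tfrac12\big(X_u^2-\|u\|_R^2\big)+O(Y^3).$$
This is Taylor's formula when $Y<1$, and is trivial when $Y\ge1$. Subtracting the same formula for $u'$ gives
$$\bar L_u-\bar L_{u'}=U+O(Y^3),\qquad U=X_v+X_vX_g-\sum_{p\in R}v(p)g(p).$$

Let $\mu$ be the exit state, and let $\mathbb E_\mu$ denote conditional expectation given $\mu$. Then $dQ^u/dQ^0=\mathbb E_\mu L_u$. Call $\mu$ *good for $S$* if $\mathbb E_\mu Y^2\le1/2$. Three observations apply.

- By (II.1), $\mathbb E\big(\sqrt{\mathbb E_\mu L_u}-\sqrt{\mathbb E_\mu\bar L_u}\big)^2\le C\,\mathbb Ea^6$, and likewise for $u'$.
- By Markov's and Jensen's inequalities, $\mu$ is bad with probability at most $8\,\mathbb EY^6$. The truncated ratios are always at most $e$.
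- If $\mu$ is good, then $Y<1$ with conditional probability at least $1/2$, so $\mathbb E_\mu\bar L_u\ge e^{-3/2}/2$.

Using $(\sqrt s-\sqrt t)^2\le(s-t)^2/s$ on the good states, we obtain
$$h^2(Q^u,Q^{u'})\le C\,\mathbb E\big[(\mathbb E_\mu U)^2;\ \mu\text{ good}\big]+C\,\mathbb Ea^6.\tag{II.2}$$

### C. Conditioning on the Exit State

Fix $\mu$ with $Q^0(\mu)>0$, and let $\kappa=\log(1/Q^0(\mu))$. Given $\mu$, the law of $y$ has relative entropy $\kappa$ with respect to standard Gaussian measure.

Let $F_r$ be the conditional distribution function of $y_r$, given $\mu$ and the earlier readings. Put $\zeta_r=\Phi^{-1}(F_r(y_r))$, where $\Phi$ is the standard normal distribution function. Then $\zeta_r$ is conditionally standard normal. Talagrand's inequality [18] says that the monotone coupling of a law on $\mathbb R$ with $\mathcal N(0,1)$ has mean squared displacement at most twice the relative entropy of that law. By the chain rule for relative entropy,
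$$\mathbb E_\mu\sum_r(y_r-\zeta_r)^2\le2\kappa .$$

Define random arrays supported on $R$ by $\zeta(p_r)=\zeta_r$ and $\alpha(p_r)=y_r-\zeta_r$. **Neither array depends on $S$.** We have $X_f=\langle f,\zeta+\alpha\rangle$ and $\mathbb E_\mu\|\alpha\|^2\le2\kappa$. The pixels $p_r$ are distinct and determined by the earlier readings, so
$$\mathbb E_\mu\langle f,\zeta\rangle=0,\qquad \mathbb E_\mu\big[\langle v,\zeta\rangle\langle g,\zeta\rangle\big]=\mathbb E_\mu\sum_{p\in R}v(p)g(p),\qquad \mathbb E_\mu e^{\langle f,\zeta\rangle}\le e^{\|f\|^2/2}.$$
Define the arrays $b_p=\mathbb E_\mu[\alpha(p)\zeta]$. The first two identities give
$$\mathbb E_\mu U=\mathbb E_\mu\big[\langle v,\alpha\rangle(1+X_g)\big]+\sum_pg(p)\langle v,b_p\rangle.\tag{II.3}$$

If $\mu$ is good, the square of the first term is at most $3\,\mathbb E_\mu\langle v,\alpha\rangle^2$. By (3.2), this bound has $S$-average at most $6\lambda\kappa$.

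For the second term, put $\pi_p=P^0(p\in R\mid\mu)+n^{-2}$. For a unit vector $f$, split according to whether $\langle f,\zeta\rangle^2$ exceeds $C\log n$. The sub-Gaussian bound above gives
$$\mathbb E_\mu\big[\langle f,\zeta\rangle^2;\ p\in R\big]\le C\pi_p\log n .$$
Since $\alpha(p)=0$ unless $p\in R$, Cauchy–Schwarz yields
$$\|b_p\|^2\le C\pi_p\log n\cdot\mathbb E_\mu\alpha(p)^2 .$$
If $\mu$ is good, then $\sum_pg(p)^2\pi_p\le\mathbb E_\mu Y^2+\|g\|^2/n^2\le2$. So the square of the second term in (II.3) is at most $2\sum_p\langle v,b_p\rangle^2/\pi_p$. By (3.2), this bound has $S$-average at most
$$2\lambda\sum_p\|b_p\|^2/\pi_p\le C\lambda\kappa\log n .$$

Finally, the average of $\kappa$ over $\mu$ is the entropy of the exit state, which is at most $M\log2$. Averaging (II.2) over $S$ completes the proof. ∎

## APPENDIX III
## PROOF OF LEMMA 3.4

All vectors are restricted to $R$. Suppose $\|f\|^2\le1/(32\log n)$. Under $\mathcal N(f,I)$, the log-likelihood ratio against $\mathcal N(0,I)$ is $\mathcal N(\|f\|^2/2,\|f\|^2)$. It exceeds $\log2$ with probability at most $\exp(-1/(8\|f\|^2))\le n^{-4}$. Hence, for $0\le G\le1$,
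$$\mathbb E\,G(f+z)\le2\,\mathbb E\,G(z)+n^{-4}.\tag{III.1}$$
This proves the first assertion.

For the second, split the noise as $(z'+z)/\sqrt2$, with $z,z'$ independent and standard. Let $\varphi_\mu(o)$ be the probability of exit state $\mu$ on input $o+z/\sqrt2$. After discarding states of probability zero, each $\varphi_\mu$ is smooth and positive. Moreover $\nabla\log\varphi_\mu(o)=\sqrt2\,\bar z_\mu$, where $\bar z_\mu$ is the mean of $z$ given that this input leads to $\mu$.

The Fisher information $\mathcal J(o)=2\sum_\mu\varphi_\mu\bar z_\mu\bar z_\mu^{\mathsf T}$ satisfies $\mathcal J\preceq2I$ by Jensen's inequality. Jensen's inequality also gives
$$e^{\|\bar z_\mu\|^2}\le\mathbb E\big[e^{\langle\bar z_\mu,z\rangle}\mid\mu\big]\le e^{\|\bar z_\mu\|^2/2}/\varphi_\mu .$$
So $\operatorname{tr}\mathcal J\le4\sum_\mu\varphi_\mu\log(1/\varphi_\mu)\le4M$.

Put $v=u-u'$. Condition on $z'$, use the convexity of $h^2$, and differentiate $\sqrt{\varphi_\mu}$ along the segment from $u'$ to $u$. This gives
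$$h^2(Q^u,Q^{u'})\le\int_0^1\mathbb E\Big[\tfrac18\,v^{\mathsf T}\mathcal J\big(u'+tv+z'/\sqrt2\big)\,v\Big]dt .$$
The quantity in brackets lies in $[0,1]$. Applying (III.1) with $f=\sqrt2(u'+tv)$, we get
$$h^2(Q^u,Q^{u'})\le\tfrac14\,v^{\mathsf T}\bar{\mathcal J}v+n^{-4},\qquad\bar{\mathcal J}=\mathbb E\,\mathcal J(z'/\sqrt2).$$
The matrix $\bar{\mathcal J}$ does not depend on $S$. So (3.2) gives $\mathbb E_S\,v^{\mathsf T}\bar{\mathcal J}v\le\lambda\operatorname{tr}\bar{\mathcal J}\le4\lambda M$. ∎

## APPENDIX IV
## PROOF OF LEMMA 4.1

Put $g=(\Pi_w-\Pi_{w'})f$, extended by zero outside the image. Then $\|g\|\le\|f\|$ and $\Pi_{w'}g=0$. Also $\langle\theta_w-\theta_{w'},f\rangle=A\langle\omega_S,g\rangle/\|\omega_S\|$. So it suffices to prove
$$\sum_S\langle\omega_S,g\rangle^2\le Cnw'\|g\|^2.\tag{IV.1}$$

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The large sieve inequality [19] states that, for points $x_t$ that are $\delta$-separated modulo 1,
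$$\sum_k\Big|\sum_tc_t\,\mathrm e(kx_t)\Big|^2\le(H+\delta^{-1})\|c\|^2,$$
where $k$ runs over $H$ consecutive integers. For real $\alpha\ne0$, split $\{0,\dots,n-1\}$ into at most $\lceil2|\alpha|\rceil$ runs, on each of which $\alpha t/n$ varies by at most $1/2$. Within a run these points are $|\alpha|/n$-separated. Hence
$$\sum_{n/4\le k<n/2}\Big|\sum_{t=0}^{n-1}c_t\,\mathrm e(\alpha kt/n)\Big|^2\le Cn\big(|\alpha|+|\alpha|^{-1}\big)\|c\|^2.\tag{IV.2}$$

In column $i$ and row $t$ we have $\omega_S(i,t)=\psi_k(s-i+kt/n)$, where
$$\psi_k(x)=\int_0^11_{[0,1)}(x+ky/n)\,dy .$$
This trapezoid satisfies $|\hat\psi_k(\alpha)|\le C/(1+\alpha^2)$, because $k/n\ge1/4$.

Use the same formula to define $\Gamma(s,k)=\langle\omega_S,g\rangle$ for all $s\in\mathbb Z$. Let $\hat\Gamma(\phi,k)$ and $\hat g(\phi,t)$, for $|\phi|\le1/2$, be the Fourier series in the first variable. Poisson summation gives
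$$\hat\Gamma(\phi,k)=\sum_{\alpha\in\phi+\mathbb Z}\hat\psi_k(\alpha)\sum_t\hat g(\phi,t)\,\mathrm e(\alpha kt/n).$$
By Minkowski's inequality and (IV.2),
$$\|\hat\Gamma(\phi,\cdot)\|\le C\sqrt n\,\|\hat g(\phi,\cdot)\|\sum_{\alpha\in\phi+\mathbb Z}\frac{(|\alpha|+|\alpha|^{-1})^{1/2}}{1+\alpha^2}\le C\sqrt{n/|\phi|}\;\|\hat g(\phi,\cdot)\| .$$

Let $g_1(i,t)=\sum_{i'\le i}g(i',t)$. Since $\Pi_{w'}g=0$, these partial sums return to zero at the end of each dyadic interval of length $w'$. So $\|g_1\|\le w'\|g\|$. Also $|\hat g|\le2\pi|\phi|\,|\hat g_1|$. By Parseval's identity and Cauchy–Schwarz,
$$\sum_{s,k}\Gamma(s,k)^2\le Cn\int_{-1/2}^{1/2}\frac{\|\hat g(\phi,\cdot)\|^2}{|\phi|}\,d\phi\le Cn\,\|g\|\,\|g_1\| .$$
This proves (IV.1). ∎

## APPENDIX V
## PROOF OF LEMMA 4.2

Regard $R$ as a plane region, and put $\chi(\sigma,b)=\int1_R(\sigma+by,y)\,dy$. Parametrize a pair of points by the line through them, as in Crofton's formula [16]:
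$$|R|^2=\iint\!\!\iint|y-y'|\,1_R(\sigma+by,y)\,1_R(\sigma+by',y')\,dy\,dy'\,d\sigma\,db\ \ge\ \frac14\iint\chi^3\,d\sigma\,db.\tag{V.1}$$
The inequality holds because $\int_E|y-y'|\,dy'\ge|E|^2/4$ for every measurable $E\subset\mathbb R$ and every $y$.

Let $T_S$ be the union of the pixels where $\theta_w\ne0$. It lies within horizontal distance $w+1$ of $S$. Associate with $S$ the cell $[s,s+1)\times[k/n,(k+1)/n)$ of parameters $(\sigma,b)$. Every line in this cell stays within horizontal distance 2 of $S$. So, throughout the cell,
$$|R\cap T_S|^3\le\Big(\int_{-4w}^{4w}\chi(\sigma+r,b)\,dr\Big)^3\le(8w)^2\int_{-4w}^{4w}\chi(\sigma+r,b)^3\,dr .$$
The $n^2/8$ cells are disjoint, and each has area $1/n$. Integrating over them and using (V.1) gives
$$\mathbb E_S|R\cap T_S|^3\le Cw^3|R|^2/n .$$
By (4.1), $\|\theta_w\|_R^2\le2A^2|R\cap T_S|/(nw^2)$, and the lemma follows. ∎
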